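\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{de}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\QED}{\hfill $\Box$}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sS}{\boldsymbol{S}}
\newcommand{\rsep}{\rho_{\rm sep}}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1:}}

\title{Coding Rates of Partially Decryptable\\ Threshold Ramp Secret Sharing Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ramp secret sharing (SS) scheme is partially decryptable (PD) if every
set of shares recovers some of the $L$ components of the secret and
learns nothing about the rest. We ask how small the shares of a
$(k,L,n)$-threshold PD scheme can be when the designer may choose which
components each set recovers. For $n=L+1$, the attainable share sizes
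are characterized by Kraft's inequality, and the optimal coding rate is
$\lceil\log_2(L+1)\rceil/L$. This is a lower bound for all $n>L$. If
the components are encoded separately, we determine the optimal rate up
to an absolute constant factor for all parameters. It tends to zero only
if $L/n\to1$. In contrast, we construct a joint encoding, over a
suitable large field, with rate $O((n/L)\log\log n/\log n)$. Hence, the
optimal rate tends to zero whenever $n=O(L)$. For $n\ge L(5/2)^L$,
however, it is exactly one.
\end{abstract}

\section{Introduction}
In a secret sharing (SS) scheme \cite{Sha,Bla}, a dealer turns a secret
into $n$ shares so that only designated sets of shares reveal it. The
$(k,L,n)$-threshold {\em ramp} SS schemes \cite{BM,Yam} treat a secret
$\sS=(S_1,\ldots,S_L)$ with $L$ components. The first $k-L$ shares that
one collects give no information, and each of the next $L$ shares gives
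the fraction $1/L$ of it. In return for this gradual leakage, the {\em
coding rate}, i.e., the size of a share divided by that of the secret,
can be lowered from $1$ to $1/L$. Yamamoto \cite{Yam} showed that the
rate $1/L$ is attained even by {\em strong} ramp SS schemes, in which
the leaked information exposes no component of the secret.

At the opposite extreme lie the {\em partially decryptable} (PD) ramp SS
schemes of Iwamoto and Yamamoto \cite{IY}, in which the leaked
information always consists of whole components. They proved that a PD
scheme over a sufficiently large field can be converted into a strong
scheme with the same coding rates. Eriguchi and Kunihiro \cite{EK} later
gave such a conversion for all linear schemes over sufficiently large
fields, and noted that the hypotheses of the earlier methods cost
efficiency. PD schemes are also of interest in themselves, since they
describe the release of a file in usable pieces, one piece for each
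additional share, with the remaining pieces kept perfectly secret.

It is therefore natural to ask what partial decryptability costs. To our
knowledge, this has not been determined even for threshold access
structures. If the components are released in a fixed order, the known
bounds for SS schemes with plural secrets \cite{BDDGV} force the rate
$1$. But the definition in \cite{IY} prescribes only {\em how many}
components a set of shares decrypts, and leaves the designer free to
choose {\em which} ones. Thus, we must optimize over the $L$ access
structures of the components as well as over the encoder.

In this paper, we study the resulting optimal rate $\rho(k,L,n)$, and
the optimal rate $\rsep(k,L,n)$ of the schemes that encode the
components separately. Section 2 gives the definitions. In section 3, we
show that $\rho=\lceil\log_2(L+1)\rceil/L$ for $n=L+1$, that this value
is a lower bound for all $n>L$, and that $\rho=1$ for $n\ge L(5/2)^L$.
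These lower bounds do not assume linearity. We also prove that
\[
\rsep(k,L,n)=\Theta\left(\frac{n-L}{L}\log\frac{n}{n-L}\right)
\qquad\mbox{for all } L\le k\le n,~L<n.
\]
For instance, separate encoding saves at most a constant factor when
$n=2L$. In section 4, we show that this limitation disappears for joint
encoding over a suitable large field:
\[
\rho(k,L,n)=O\left(\frac nL\cdot\frac{\log\log n}{\log n}\right).
\]
The exact order of $\rho$ for $n=2L$ is left open.

\section{Background and Preliminaries}
We write $[n]=\{1,\ldots,n\}$, $x^+=\max\{x,0\}$, and $A+i$ for
$A\cup\{i\}$. The components $S_1,\ldots,S_L$ are independent and
uniform on a finite field $\F$. Entropies are taken to the base $|\F|$,
so that $H(S_\ell)=1$. Participant $i\in[n]$ holds the share $V_i$, whose
coding rate is $H(V_i)/L$, and $V_A$ denotes $(V_i)_{i\in A}$. For $1\le
L\le k\le n$, we put
\[
t=k-L,\qquad r=n-k,\qquad\mbox{so that}\quad n=t+L+r.
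\]

\begin{de}[\cite{IY}]\label{pd.de}
A {\em $(k,L,n)$-threshold PD scheme} is a joint distribution of $\sS$
and $V_1,\ldots,V_n$ with the following property. For every
$A\subseteq[n]$, there is a set $I(A)\subseteq[L]$ with
\begin{equation}\label{size.eq}
|I(A)|=\min\{L,(|A|-t)^+\}
\end{equation}
such that $V_A$ determines $(S_\ell)_{\ell\in I(A)}$ and is independent
of $(S_\ell)_{\ell\notin I(A)}$. \QED
\end{de}

\begin{de}
A PD scheme is {\em separate} if $V_i=(V_{i,1},\ldots,V_{i,L})$, where
the $L$ tuples $(S_\ell,V_{1,\ell},\ldots,V_{n,\ell})$ are mutually
independent. We denote by $\rho(k,L,n)$ the infimum of $\max_iH(V_i)/L$
over all finite fields and all $(k,L,n)$-threshold PD schemes, and by
$\rsep(k,L,n)$ the same infimum over separate schemes. \QED
\end{de}

Sharing each $S_\ell$ by Shamir's scheme with threshold $t+\ell$ gives a
separate PD scheme of rate $1$. This is the threshold case of the
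construction in \cite{KOSOT}, and we call it the {\em trivial scheme}.
If $n=L$, then $V_i=S_i$ attains the smallest possible rate $1/L$.

In a PD scheme, $I(A)$ indexes exactly the components determined by
$V_A$. Hence, $A\subseteq A'$ implies $I(A)\subseteq I(A')$. We call any
monotone map satisfying (\ref{size.eq}), from the subsets of a
$(t+L+r)$-set to those of an $L$-set, a {\em pattern of type $(t,L,r)$}.
For $i\notin A$ and $t\le|A|<t+L$, let $c_i(A)$ be the only element of
$I(A+i)-I(A)$. We associate two numbers with participant $i$:
\begin{itemize}
\item $e_i$ is the number of distinct values of $c_i$;
\item $d_i$ is the largest number of distinct values that $c_i$ takes on
a chain $A_1\subset A_2\subset\cdots$.
\end{itemize}
We allow $L=0$ for patterns, in which case $d_i=e_i=0$. The next lemma
is a standard argument for plural secrets; cf.\ \cite{BDDGV}.

\begin{lem}\label{chain.lem}
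Every PD scheme satisfies $H(V_i)\ge d_i$, and every separate PD scheme
satisfies $H(V_i)\ge e_i$. \QED
\end{lem}

\pf{Lemma \ref{chain.lem}}
Let $\ell=c_i(A)$. Since $S_\ell$ is determined by $V_{A+i}$ and
independent of $V_A$,
\[
H(V_i|V_A)=H(V_iS_\ell|V_A)=1+H(V_i|V_AS_\ell).
\]
If $A\subset A'$ and $c_i(A')\ne\ell$, then $\ell\in I(A'+i)$ implies
$\ell\in I(A')$, and hence, $H(V_i|V_A)\ge1+H(V_i|V_{A'})$. Applying
this along a chain, and using $H(V_i|V_A)\ge1$ at its last set, we get
the first claim. In a separate scheme, the same identity for the
$\ell$-th tuple gives $H(V_{i,\ell})\ge1$ whenever $\ell$ is a value of
$c_i$, and $H(V_i)=\sum_\ell H(V_{i,\ell})$. \QED

\begin{lem}\label{red.lem}
Let $I$ be a pattern of type $(t,L,r)$ on $[n]$, and let $1\le
g\le\max\{t,r\}$. On any set $P\subseteq[n]$ of size $L+g$, there is a
pattern of type $(0,L,g)$ whose numbers $d_i$ and $e_i$ do not exceed
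those of $I$. \QED
\end{lem}

\pf{Lemma \ref{red.lem}}
The map $I^*(A)=[L]-I([n]-A)$ is a pattern of type $(r,L,t)$ with
$c_i^*(A)=c_i([n]-(A+i))$, so it has the same $d_i$ and $e_i$ as $I$.
Hence, we may assume that $g\le r$. Choose $T\subseteq[n]-P$ with
$|T|=t$, and take the pattern $A\mapsto I(A\cup T)$. \QED

\medskip
Finally, let $I$ be of type $(0,L,g)$ with $L\ge1$, and let
$\ell=c_j(\emptyset)$. The {\em contraction} of $j$ is the pattern
$I'(A)=I(A+j)-\{\ell\}$ on the other participants. It has type
$(0,L-1,g)$ and satisfies
\begin{equation}\label{con.eq}
c'_i(A)=c_i(A+j)\ne\ell .
\end{equation}
In particular, its numbers satisfy $d_i'\le d_i$ and $e'_i\le e_i$.

\section{Lower Bounds and Separately Encoded Schemes}
We first state the three results of this section.

\begin{thm}\label{kraft.thm}
Let $n=L+1$, let $\F$ be any finite field, and let $h_1,\ldots,h_n\ge0$.
A $(k,L,n)$-threshold PD scheme with $H(V_i)\le h_i$ for all $i$ exists
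if and only if
\begin{equation}\label{kraft.eq}
\sum_{i=1}^n2^{-\lfloor h_i\rfloor}\le1,
\end{equation}
and it can then be chosen separate. Furthermore, for all $n>L$,
\begin{equation}\label{log.eq}
\rho(k,L,n)\ge\frac{\lceil\log_2(L+1)\rceil}{L},
\end{equation}
with equality if $n=L+1$. \QED
\end{thm}

\begin{thm}\label{sep.thm}
Let $n>L$, $\theta=L/(n-L)$, and $g=\max\{t,r\}$. Then,
\[
\frac{\ln(1+\theta)}{2\theta}\le\frac gL\ln\left(1+\frac Lg\right)
\le\rsep(k,L,n)\le\frac{3\log_2(1+\theta)}{\theta}.
\]
\QED
\end{thm}

\begin{thm}\label{one.thm}
If $n\ge L(5/2)^L$, then $\rho(k,L,n)=1$. \QED
\end{thm}

\begin{rem}
The conversion of \cite{IY} preserves the coding rates, while strong
threshold schemes of rate $1/L$ exist \cite{Yam}. Hence, for $n>L\ge2$,
it never produces an optimal strong threshold scheme, whichever PD
scheme it starts from. In the range of Theorem \ref{one.thm}, it loses
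the whole factor $L$. \QED
\end{rem}

The upper bounds in Theorems \ref{kraft.thm} and \ref{sep.thm} come from
one construction. It imitates a tournament, and thresholds are paired as
in Batcher's bitonic merge \cite{Bat}.

\begin{lem}\label{tree.lem}
Let $\delta=t+r\ge1$. Partition $[n]$ into blocks of size at least
$\delta$, and make the blocks the leaves of a rooted tree in which every
internal node has two children. If $|\F|>n$, there is a separate
$(k,L,n)$-threshold PD scheme in which each member of a block of size
$\nu$ and depth $d$ receives at most $\nu-\delta+\delta d$ elements of
$\F$. If $\delta=1$ and all blocks are singletons, any finite field can
be used. \QED
\end{lem}

\pf{Lemma \ref{tree.lem}}
Let $n_v$ be the number of participants below a node $v$. For a set $A$,
let $a_v$ be the number of those in $A$, and let $\bar a_v=n_v-a_v$. At a
leaf $v$, we place the conditions
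\begin{equation}\label{c1.eq}
a_v\ge t+s,\qquad s\in[n_v-\delta].
\end{equation}
At an internal node $v$ with children $u$ and $w$, we place the
conditions
\begin{align}
a_u\ge s~&\mbox{ and }~a_w\ge t+1-s, & s&\in[t],\label{c2.eq}\\
\bar a_u<s~&\mbox{ or }~\bar a_w<r+1-s, & s&\in[r].\label{c3.eq}
\end{align}
We claim that the number of conditions that $A$ satisfies in the subtree
of $v$ is
\[
\ell_v=\min\{n_v-\delta,(a_v-t)^+\}
=a_v-r-\min\{a_v,t\}+\min\{\bar a_v,r\},
\]
where the two expressions agree because $n_v\ge t+r$. The claim is clear
for a leaf. At an internal node, the number of satisfied conditions
(\ref{c2.eq}) is $\min\{a_u,t\}+\min\{a_w,t\}-\min\{a_v,t\}$. Likewise,
the number of violated conditions (\ref{c3.eq}) is $\min\{\bar
a_u,r\}+\min\{\bar a_w,r\}-\min\{\bar a_v,r\}$. Hence, exactly
$\ell_v-\ell_u-\ell_w$ conditions at $v$ are satisfied, and the claim
follows by induction.

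At the root, $\ell_v$ is the right-hand side of (\ref{size.eq}). Since
$A=[n]$ satisfies all the conditions, there are $L$ of them. We assign
one component to each condition and share the components independently.
Each condition is a threshold, or the AND or OR of two thresholds on
disjoint sets. For an OR, we apply Shamir's scheme to the component on
each side. For an AND, we first split the component into two random
summands. Thus, each condition at $v$ costs one field element for each
participant below $v$. If $\delta=1$ and the blocks are singletons, only
the thresholds ``at least one'' and ``all'' occur, and these are
realized over every field. \QED

\pf{Theorem \ref{kraft.thm}}
We show by induction on $L$ that every pattern of type $(0,L,1)$
satisfies $\sum_i2^{-d_i}\le1$. The step is modeled on the merging of
two leaves in Huffman coding. For $L=0$, the sum is $1$. For $L\ge1$,
there are $L+1$ participants and $L$ components, so that
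$c_i(\emptyset)=c_j(\emptyset)$ for some $i\ne j$. We may assume that
$d_i\le d_j$, and we contract $j$. A chain $A_1\subset A_2\subset\cdots$
for $i$ in the contraction gives the chain $\emptyset\subset
A_1+j\subset A_2+j\subset\cdots$, on which $c_i$ takes one more value by
(\ref{con.eq}). Hence, $d_i'\le d_i-1$ and
$2^{-d_i}+2^{-d_j}\le2^{-d_i'}$. The other terms do not decrease under
contraction, which completes the induction.

By Lemmas \ref{chain.lem} and \ref{red.lem}, any $L+1$ shares of a PD
scheme therefore satisfy $\sum2^{-\lfloor H(V_i)\rfloor}\le1$. This
proves (\ref{log.eq}) and the necessity of (\ref{kraft.eq}).

Conversely, if (\ref{kraft.eq}) holds, there is a binary prefix code
with word lengths $\lfloor h_i\rfloor$ \cite[Theorem 5.2.1]{CT}. We
suppress the nodes with one child in its tree, and apply Lemma
\ref{tree.lem} with singleton blocks. The choice $h_i=\lceil\log_2
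n\rceil$ gives equality in (\ref{log.eq}). \QED

\begin{ex}
For $(k,L,n)=(3,3,4)$, the balanced tree gives
\[
V_1=(S_1,R_1),\quad V_2=(S_1,S_3-R_1),\quad
V_3=(S_2,R_2),\quad V_4=(S_2,S_3-R_2),
\]
where $R_1$ and $R_2$ are independent uniform random numbers. The rate
$2/3$ is optimal. For $L=2$, on the other hand, (\ref{log.eq}) shows
that the trivial scheme is optimal for every $n\ge3$. \QED
\end{ex}

\pf{Theorem \ref{sep.thm}}
Let $\eta=g/(g+1)$. We show by induction on $L$ that every pattern of
type $(0,L,g)$ satisfies
\begin{equation}\label{eta.eq}
\sum_i\eta^{e_i}\le g.
\end{equation}
For $L=0$, equality holds. For $L\ge1$, choose $j$ with the largest
$e_j$, and let $\ell=c_j(\emptyset)$. Let $A$ be a maximal set with
$\ell\notin I(A)$. Then, $|A|\le L-1$, and every $i\notin A$ has
$c_i(A)=\ell$. Hence, $\ell$ is a value of $c_i$ for at least $g$
participants $i\ne j$. When we contract $j$, each of them has $e_i'\le
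e_i-1$ by (\ref{con.eq}), so that its term grows by at least
\[
\eta^{e_i-1}-\eta^{e_i}=\eta^{e_i}/g\ge\eta^{e_j}/g.
\]
These increases make up for the lost term $\eta^{e_j}$, and
(\ref{eta.eq}) follows.

The sum in (\ref{eta.eq}) has $L+g$ terms, and hence,
\[
\max_ie_i\ge\frac{\ln(1+L/g)}{\ln(1+1/g)}\ge g\ln\left(1+\frac Lg\right).
\]
Lemmas \ref{chain.lem} and \ref{red.lem} now give the second inequality
of the theorem. The first one follows from $(n-L)/2\le g\le n-L$.

If $\theta\le1$, then $\log_2(1+\theta)\ge\theta$, and the trivial
scheme proves the upper bound. If $\theta>1$, we apply Lemma
\ref{tree.lem} to a balanced tree on $\lfloor n/\delta\rfloor$ blocks of
sizes between $\delta$ and $2\delta-1$. Since $n/\delta=1+\theta$, each
share has at most
$\delta(2+\log_2(1+\theta))\le3\delta\log_2(1+\theta)$ elements. We
divide by $L=\theta\delta$. \QED

\pf{Theorem \ref{one.thm}}
We use the following theorem of Gy\'arf\'as and Simonyi \cite{GS}. If
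the edges of a complete graph on $N\ge2$ vertices are colored so that no
triangle has three distinct colors, then some vertex meets at least
$2N/5$ edges of one color.

Let $g=\max\{t,r\}$, so that $L+g\ge n/2\ge L(5/2)^{L-1}$. By Lemmas
\ref{chain.lem} and \ref{red.lem}, it suffices to find $i$ with $d_i=L$
in a pattern of type $(0,L,g)$. We construct sets
$A_0\subset\cdots\subset A_{L-1}$ and $K_0\supseteq\cdots\supseteq
K_{L-1}$ such that
\[
|A_s|=s,\qquad A_s\cap K_s=\emptyset,\qquad|K_s|\ge(5/2)^{L-1-s},
\]
and $c_i(A_s)$ is the same for all $i\in K_s$. For $s=0$, such a set
$K_0$ exists by the pigeonhole principle.

Let $s\le L-2$, and let $J$ be the common value of $I(A_s+i)$ for $i\in
K_s$. Color each pair $\{i,j\}\subseteq K_s$ with the only element of
$I(A_s+i+j)-J$. The colors of a triangle $\{i,j,u\}$ lie in
$I(A_s+i+j+u)-J$, which has at most two elements. Hence, some $j\in K_s$
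is joined in a single color to a set $K_{s+1}\subseteq K_s-\{j\}$ of
size at least $2|K_s|/5$. We put $A_{s+1}=A_s+j$. This color is
$c_i(A_{s+1})$ for all $i\in K_{s+1}$, as required.

Now take $i\in K_{L-1}$. For $s\le L-2$, the construction gives
$c_i(A_s)\in I(A_{s+1})$, so that $c_i(A_s)$ differs from all the later
values. Thus, $d_i=L$. \QED

\section{Jointly Encoded Schemes with Vanishing Coding Rate}
By Theorem \ref{sep.thm}, the rate of separate schemes can tend to zero
only if $L/n\to1$. In this section, we show that general PD schemes are
not subject to this restriction.

\begin{thm}\label{main.thm}
For all $1\le L\le k\le n$ and every integer $m\ge2$, there are a finite
field $\F$ and a $(k,L,n)$-threshold PD scheme over $\F$ such that
\begin{equation}\label{main.eq}
H(V_i)\le\frac{6n}{m}+16\,m^{6m+8}\qquad\mbox{for all }i.
\end{equation}
Consequently, as $n\to\infty$, uniformly in $k$ and $L$,
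\begin{equation}\label{asym.eq}
\rho(k,L,n)=O\left(\frac nL\cdot\frac{\log\log n}{\log n}\right).
\end{equation}
\QED
\end{thm}

\begin{rem}
For example, $\rsep(L,L,2L)\ge\ln2$ for every $L$, whereas
$\rho(L,L,2L)\to0$. Thus, joint encoding of independent secrets gains an
unbounded factor, even if the separate scheme may choose its own
pattern. \QED
\end{rem}

The construction arranges most of the components in an array. The
participants are divided into $m$ groups, and each group fills the
columns cyclically in its own order. Since the columns stay almost
level, only two narrow bands of rows need a special treatment, as in
Leighton's columnsort \cite{Lei}. Lemma \ref{array.lem} encodes the
array jointly, and Lemma \ref{cell.lem} takes care of the two bands.

We first define the orders. Let
\[
Y=[m]\times[m^2]\times[m^3],\qquad B=|Y|=m^6,
\]
and call the elements of $Y$ {\em columns}. For $j\in[m]$, put
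\[
v_j=(1,j,j^2),\qquad\varphi_j(y)=j^2y_1-2jy_2+y_3,
\]
so that $\varphi_j(v_{j'})=(j-j')^2$. Orders built from a parabola in a
three-dimensional grid were used in \cite{BBH} to obtain permutations
with short common subsequences. A {\em $j$-run} is a nonempty
intersection of $Y$ with a line $y+\mathbb{Z}v_j$. It is an arithmetic
progression on which $\varphi_j$ is constant, and it contains exactly
one $y$ with $y-v_j\notin Y$. Hence, the number of $j$-runs is at most
\begin{equation}\label{runs.eq}
B\left(\frac1m+\frac j{m^2}+\frac{j^2}{m^3}\right)\le\frac{3B}m.
\end{equation}
We list the $j$-runs one after another in nondecreasing order of
$\varphi_j$, and traverse each of them in the direction $-v_j$. Let
$\pi_j(y)\in[B]$ be the position of $y$ in this list. Since
$\varphi_{j'}(v_j)>0$ for $j'\ne j$, neighbors in a $j$-run appear
reversed in all the other lists:
\begin{equation}\label{rev.eq}
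\pi_{j'}(y-v_j)<\pi_{j'}(y)\qquad\mbox{if }y,\,y-v_j\in Y\mbox{ and }j'\ne j.
\end{equation}
For $s\ge1$, let $y(j,s)$ be the column $y$ with $\pi_j(y)\equiv
s\pmod B$.

Divide the participants into $m$ groups of size at most $b=\lceil
n/m\rceil$. If a set $A$ has $a_j$ members in group $j$, and
$a=(a_1,\ldots,a_m)$, we define the {\em load} of column $y$ by
\begin{equation}\label{load.eq}
\lambda_y(A)=\lambda_y(a)=\sum_{j=1}^m
\left\lfloor\frac{a_j+B-\pi_j(y)}B\right\rfloor.
\end{equation}
The $j$-th term counts the $s\in[a_j]$ with $y(j,s)=y$. It equals
$\lfloor a_j/B\rfloor$ or $\lceil a_j/B\rceil$, and it is nonincreasing
in $\pi_j(y)$. In particular,
\begin{equation}\label{level.eq}
\sum_{y\in Y}\lambda_y(A)=|A|,\qquad
\left|\lambda_y(A)-\frac{|A|}B\right|\le m.
\end{equation}
A pair $(y,f)$ with $f\ge1$ is called a {\em cell} in row $f$, and we say
that $A$ {\em covers} it if $\lambda_y(A)\ge f$.

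Both of the following schemes are linear. The secrets and the shares are
linear functions of an element of a vector space, which the dealer
chooses uniformly among the elements with the given secrets. In such a
scheme, a set $A$ learns nothing about a tuple of secrets if this tuple
takes all possible values on the elements that give zero shares to $A$.

\begin{lem}\label{array.lem}
Let $|\F|>mb$. Independent uniform secrets $S_{y,f}\in\F$, $(y,f)\in
Y\times[b]$, can be shared with at most $6b+3B$ field elements per
participant, so that every set $A$ decrypts the secrets of the cells
that it covers and learns nothing about the tuple of all the other
secrets. \QED
\end{lem}

\pf{Lemma \ref{array.lem}}
Define offsets by $o_j(1)=0$ and
\[
o_j(s+1)-o_j(s)=
\begin{cases}
2&\mbox{if }y(j,s+1)=y(j,s)-v_j,\\
m+1&\mbox{otherwise.}
\end{cases}
\]
For every $A$, the difference
$\lambda_{y(j,s)}(A)-\lambda_{y(j,s+1)}(A)$ is at most $m$. In the first
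case it is at most $1$, because by (\ref{rev.eq}) only the $j$-th term
of (\ref{load.eq}) can contribute positively. Therefore,
\begin{equation}\label{mono.eq}
o_j(s)+\lambda_{y(j,s)}(A)\ \mbox{ is strictly increasing in $s$, for
every $A$ and $j$.}
\end{equation}
The second case occurs only when $y(j,s)$ ends a $j$-run. By
(\ref{runs.eq}),
\begin{equation}\label{off.eq}
o_j(b)\le2b+(m-1)\frac{3B}m\left\lceil\frac bB\right\rceil\le5b+3B.
\end{equation}

{\it Encoding.} For each cell $(y,f)\in Y\times[b]$, we take a polynomial
$Q_{y,f}$ of degree less than $f$ with $Q_{y,f}(0)=S_{y,f}$. For
$j\in[m]$ and an integer $p$, the set
\[
E(j,p)=\{s\in[b]:1\le p-o_j(s)\le b\}
\]
is an interval of integers. If it is nonempty, we take a polynomial
$P_{j,p}$ of degree less than $\kappa(j,p)=\max E(j,p)$. Fix $2b$
distinct elements $\alpha_1,\ldots,\alpha_b,\beta_1,\ldots,\beta_b$ of
$\F$, and $mb$ distinct nonzero elements $\gamma_{j,s}$. The polynomials
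are required to satisfy the equations
\begin{equation}\label{link.eq}
P_{j,p}(\beta_s)=Q_{y(j,s),\,p-o_j(s)}(\gamma_{j,s}),\qquad s\in E(j,p),
\end{equation}
which we call {\em links}. Thus, one polynomial $P_{j,p}$ carries Shamir
shares of several secrets in place of part of its randomness; a related
reuse of randomness appears in \cite{HLKB,BR}. The dealer chooses a
uniform solution with the given secrets. We shall see that one exists.
The $i$-th member of group $j$ receives $P_{j,p}(\alpha_i)$ for all $p$.
Since $1\le p\le b+o_j(b)$, the bound on the share size follows from
(\ref{off.eq}).

{\it An order of the polynomials.} Fix $A$. Call the link
(\ref{link.eq}) {\em active} if $s\le a_j$, and {\em inactive}
otherwise. Every pair $(j,s)\in[m]\times[b]$ with $y(j,s)=y$ gives
exactly one link of $Q_{y,f}$, so that $Q_{y,f}$ has exactly
$\lambda_y(A)$ active links.

Define the {\em height} of $Q_{y,f}$ as $f-\lambda_y(A)$, and list the
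$Q$'s in nondecreasing order of height. By (\ref{mono.eq}), the heights
of the $Q$'s linked to a given $P_{j,p}$ strictly decrease with $s$.
Hence, we can insert $P_{j,p}$ into the list after all the $Q$'s joined
to it by inactive links and before all those joined to it by active
links. The $P$'s with no inactive link are put at the very beginning,
and those with no active link at the very end. In the resulting list,
the links from a $Q$ to earlier polynomials are exactly its active
links, and the links from a $P$ to earlier polynomials are exactly its
inactive links.

Let $\mathcal O$ be the shortest initial segment that contains all the
$P$'s with no inactive link and all the $Q$'s of height at most $0$.
Then, $Q_{y,f}\in\mathcal O$ if and only if $A$ covers $(y,f)$. Every
$P$ in $\mathcal O$ has an active link, and every $P$ outside $\mathcal
O$ has an inactive link.

{\it Decryption.} The set $A$ computes the polynomials of $\mathcal O$
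in order. For $Q_{y,f}\in\mathcal O$, the earlier polynomials supply
$\lambda_y(A)\ge f$ values. For $P_{j,p}\in\mathcal O$, we have $\min
E(j,p)\le a_j$, so that the shares and the earlier polynomials supply
$a_j+(\kappa(j,p)-a_j)^+\ge\kappa(j,p)$ values. In both cases,
interpolation determines the polynomial.

{\it Secrecy.} Prescribe arbitrary values for the secrets of the cells
that $A$ does not cover. We construct a solution with these values and
with zero shares for $A$. Set all the polynomials of $\mathcal O$ to
zero, and choose the others in order. For $Q_{y,f}\notin\mathcal O$, the
secret and the links to earlier polynomials prescribe $\lambda_y(A)+1\le
f$ values. For $P_{j,p}\notin\mathcal O$, we have $a_j<\kappa(j,p)$, and
the zero shares and the links to earlier polynomials prescribe at most
$a_j+(\kappa(j,p)-a_j)=\kappa(j,p)$ values. The evaluation points are
distinct, and hence, a suitable polynomial exists at every step. This
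proves the secrecy. For $A=\emptyset$, it also shows that every tuple of
secrets can be encoded. \QED

\medskip
Next, we share a secret according to a single cell, at a cost that does
not depend on $n$. For two groups, access structures of this form are
regular staircases in the sense of \cite{CMP}.

\begin{lem}\label{cell.lem}
Let $\F_0$ be a finite field with $|\F_0|>b$, and put $N=2m(n+m)$ and
$\sigma=\binom{N+m-1}{m-1}$. For every cell $(y,f)$ with $f\le n+m$,
there is a perfect linear SS scheme for a secret in $\F_0^\sigma$ whose
qualified sets are the sets covering $(y,f)$, and in which each share
has at most $2B^{m-1}\sigma$ elements of $\F_0$. \QED
\end{lem}

\pf{Lemma \ref{cell.lem}}
For $z\in\mathbb Z_{\ge0}^m$, let $\mu(z)=\sum_j\lfloor z_j/B\rfloor$,
and define $\lambda_y(z)$ by (\ref{load.eq}). Both functions are
nondecreasing in each coordinate, $\lambda_y(0)=0$, and
\begin{equation}\label{super.eq}
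\lambda_y(z+a)\ge\mu(z)+\lambda_y(a),
\quad\mbox{with equality if }z\in B\mathbb Z^m.
\end{equation}
Consider the finite sets
\[
\Omega=\{z\in\mathbb Z_{\ge0}^m:\mu(z)\ge N,~\lambda_y(z)<N+f\},\qquad
C=\{z\in B\mathbb Z_{\ge0}^m:\mu(z)=N\}.
\]
We have $C\subseteq\Omega$ and $|C|=\sigma$. The dealer chooses a
polynomial $U=\sum_{z\in\Omega}U_zx^z$ in $x=(x_1,\ldots,x_m)$, in which
$(U_z)_{z\in C}$ is the secret and the other coefficients are
independent and uniform. The $i$-th member of group $j$ receives the
polynomial $U|_{x_j=\alpha_i}$, where $\alpha_1,\ldots,\alpha_b$ are
distinct nonzero elements of $\F_0$.

Every $z\in\Omega$ has $\mu(z)\le N+f-1$ by (\ref{super.eq}). Hence, the
number of monomials that can occur in a share is at most
\[
B^{m-1}\binom{N+f+m-2}{m-1}\le B^{m-1}\left(1+\frac fN\right)^{m-1}\sigma
\le2B^{m-1}\sigma.
\]

The shares of $A$ all vanish if and only if $U$ is divisible by the
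product $T$ of the factors $x_j-\alpha_i$ that belong to the members of
$A$. All exponents of $T$ lie between $0$ and $a$ in the coordinatewise
order, and the coefficients of $x^0$ and $x^a$ in $T$ are nonzero.

Suppose that $\lambda_y(a)\ge f$ and $U=TW$ with $W\ne0$. Let $z$ be a
maximal exponent of $W$, and let $z'\le z$ be a minimal one. Then, the
monomials $x^{z'}$ and $x^{z+a}$ both occur in $TW$, so that
$z',z+a\in\Omega$. But $\mu(z)\ge\mu(z')\ge N$, and (\ref{super.eq})
gives $\lambda_y(z+a)\ge N+f$, a contradiction. Thus, the shares of $A$
determine $U$.

Suppose that $\lambda_y(a)<f$. For $z\in C$, the exponents of $x^zT$ lie
between $z$ and $z+a$, and hence in $\Omega$, by the equality case of
(\ref{super.eq}). Only $z$ among them belongs to $C$, because all
elements of $C$ have the same coordinate sum. Therefore, the linear
combinations of the polynomials $x^zT$, $z\in C$, carry all possible
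secrets and give zero shares to $A$. \QED

\pf{Theorem \ref{main.thm}}
Put
\[
f_0=\left(\left\lfloor\frac tB\right\rfloor-m\right)^+,\quad
f_1=\left\lceil\frac tB\right\rceil+m,\quad
f_2=\left\lfloor\frac kB\right\rfloor-m,\quad
f_3=\left\lceil\frac kB\right\rceil+m.
\]
If $f_1>f_2$, then $L<(2m+2)B$, and the trivial scheme satisfies
(\ref{main.eq}). Assume that $f_1\le f_2$. We call the cells in the rows
$(f_0,f_1]$, $(f_1,f_2]$, and $(f_2,f_3]$ the {\em lower band}, the {\em
middle}, and the {\em upper band}, respectively. Let $X(A)$, $M(A)$, and
$Z(A)$ be the numbers of cells that $A$ covers in these three parts. Put
$t'=t-Bf_0$ and $k'=k-Bf_2$. We assign one component of the secret to
each of the following monotone conditions on $A$:
\begin{itemize}
\item[(a)] $X(A)\ge u$, for each integer $u$ with $t'<u\le B(f_1-f_0)$;
\item[(b)] $A$ covers $(y,f)$, for each middle cell $(y,f)$;
\item[(c)] $Z(A)\ge u$, for each integer $u$ with $1\le u\le k'$.
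\end{itemize}
There are $(Bf_1-t)+B(f_2-f_1)+(k-Bf_2)=L$ conditions, and $A$ satisfies
\[
\ell(A)=(X(A)-t')^++M(A)+\min\{Z(A),k'\}
\]
of them.

We check (\ref{size.eq}) by using (\ref{level.eq}). If $|A|=t$, all loads
lie in $[f_0,f_1]$, so that $X(A)=t'$, $M(A)=Z(A)=0$, and $\ell(A)=0$. If
$|A|=k$, all loads lie in $[f_2,f_3]$, so that $Z(A)=k'$ and
$\ell(A)=L$. By monotonicity, this settles $|A|\le t$ and $|A|\ge k$. If
$t\le|A|\le k$, monotonicity gives $X(A)\ge t'$ and $Z(A)\le k'$. All
loads then lie in $[f_0,f_3]$, and hence,
\[
\ell(A)=X(A)+M(A)+Z(A)-t'=(|A|-Bf_0)-t'=|A|-t.
\]

It remains to encode the components. Choose a finite field $\F_0$ with
more than $mb+(2m+1)B$ elements, and let $\F$ be its extension of degree
$\sigma$. We identify $\F$ with $\F_0^\sigma$. Since $f_2\le b$, the
components (b) can be shared together by Lemma \ref{array.lem}, with
independent random numbers as the secrets of the unused cells.

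Each component in (a) or (c) is first split by Shamir's scheme with
threshold $u$ into one piece for each cell of its band. Since $f_3\le
n+m$, each piece can then be shared by Lemma \ref{cell.lem} for its
cell. This is the usual composition of SS schemes \cite{BL}. A set $A$
recovers the pieces of the cells that it covers, and its other shares
are independent of all the pieces. Hence, it decrypts the component if
the condition holds, and otherwise learns nothing about it. We use
independent randomness for (b) and for each component in (a) and (c).
The tuple of all undecrypted components is then independent of $V_A$,
and the whole scheme is PD.

Each band has at most $(2m+1)B$ cells, and each of (a) and (c) has at
most $(m+1)B$ conditions. Therefore, for $m\ge2$,
\begin{align*}
H(V_i)&\le6b+3B+2(m+1)B\cdot(2m+1)B\cdot2B^{m-1}\\
&\le\frac{6n}m+6+3m^6+15\,m^{6m+8}
\le\frac{6n}m+16\,m^{6m+8}.
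\end{align*}
For large $n$, take $m=\lfloor\ln n/(7\ln\ln n)\rfloor$. Then,
$m^{6m+8}\le n^{6/7}(\ln n)^8$, and (\ref{asym.eq}) follows. \QED

\begin{rem}
Theorem \ref{main.thm} is an asymptotic result. Its scheme is linear over
the subfield $\F_0$, and for the above choice of $m$, each component
has $n^{O(m)}$ bits, which is quasi-polynomial in $n$. For $n=2L$ and
$L\to\infty$, our bounds give
\[
\Omega\left(\frac{\log L}L\right)\le\rho(k,L,2L)\le
O\left(\frac{\log\log L}{\log L}\right).
\]
We do not know whether this rate decays like a power of $L$, nor whether
$\rho$ can tend to zero when $n$ is as large as $L^2$. \QED
\end{rem}

\end{document}
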